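# The Price of Separable Control Contraction Metrics in Monotone Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone network of scalar nodes that contracts in a constant metric is known to have a separable control contraction metric (CCM) if its coupling is linear. This paper determines what happens when each coupling slope may vary by a factor $\kappa>1$. The price of separability is the gain margin on the couplings needed to guarantee a global, time-invariant separable CCM. It is exactly $(\kappa+1)/(2\sqrt\kappa)$ when each node's dynamics is a sum of functions of single states, and exactly $\kappa$ when it is a local term plus a function of the other states. Without such structure the price is infinite for every $\kappa>1$, being at least of order $N^{1/3}$ on $N$ nodes. For an irreducible coupling matrix, the result for linear coupling survives small perturbations of the slopes if and only if the matrix satisfies detailed balance. We also show that the large-scale benchmark of Stein Shiromoto, Revay and Manchester has no separable CCM on its full state space, and we give an explicit decentralized controller for it.

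## I. Introduction

Controllers for large networks must work with local information, and their design must remain tractable as the network grows. A standard approach is to search only over block-diagonal Lyapunov matrices. This is conservative in general, but for the stability of positive linear systems it loses nothing [2].

For nonlinear systems, control contraction metrics give convex conditions for stabilizing every trajectory [3]. Stein Shiromoto, Revay and Manchester [1] showed that a *separable* CCM yields a distributed controller. Their Theorem 3, based on [4, Theorem 6], is a converse for scalar nodes: a separable CCM exists if some admissible closed loop is contracting in a constant metric, monotone, and *linearly coupled*. They leave open how restrictive separability is beyond such cases. The question also appears in [4, Problem 3] and in [5].

Further sufficient conditions come from small-gain arguments and the S-procedure [4], and from weighted $\ell_1$ and $\ell_\infty$ norms [6]. The converse theorems of [7] allow each weight to depend on the whole state, so they do not give separability in the sense of [1]. Limitations of separable Lyapunov functions for a single equilibrium are studied in [8], and common diagonal Lyapunov functions for pairs of positive systems in [9]. To our knowledge, no earlier work determines the loss caused by nonlinear coupling.

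Our contributions are as follows. The first three concern monotone networks of scalar nodes that contract in a constant metric.

1. We extend the converse theorem to additive nonlinear coupling, with an optimal gain margin that does not depend on the network size.
2. We find the exact price for two larger classes. In the largest, no finite margin suffices, however close to linear the coupling is.
3. We characterize the irreducible linear couplings at which the converse theorem is robust.
4. We show that the synthesis inequality for the benchmark in [1, Section V-B] cannot hold globally, and we solve its tracking problem with a non-separable metric.

## II. Preliminaries and Problem Formulation

### A. Notation

The symbols $\le$ and $\preceq$ denote the entrywise and semidefinite orders, $\circ$ the entrywise product, and $\mathbf 1_U$ the indicator vector of a set $U$. The spectral abscissa of $J$ is $\alpha(J)$. For $M\succ0$, put $|v|_M^2=v^TMv$ and
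$$\mu_M(J)=\max_{v\ne0}\frac{v^TMJv}{v^TMv}.$$
This function is convex and Lipschitz in $J$. It satisfies $\alpha(J)\le\mu_M(J)$ and $|e^Jv|_M\le e^{\mu_M(J)}|v|_M$. We write $J^{[t]}$ for $J$ with its off-diagonal entries multiplied by $t$, and
$$\chi(s)=\frac{s+1}{2\sqrt s}=\cosh\left(\tfrac12\log s\right).$$

A matrix is *Metzler* if its off-diagonal entries are nonnegative. We use three standard facts about Metzler matrices [2].

- **(F1)** If $J\le J'$, then $\alpha(J)\le\alpha(J')$, $0\le e^J\le e^{J'}$, and $\mu_P(J)\le\mu_P(J')$ for diagonal $P\succ0$.
- **(F2)** $\alpha(J)$ is the infimum of $\mu_P(J)$ over diagonal $P\succ0$.
- **(F3)** If $w>0$ and $Jw>\beta w$, then $\alpha(J)>\beta$.

### B. Networks and Separable Metrics

Until Section VI, a *network* is a smooth plant with scalar nodes, together with a smooth feedback:
$$\dot x=f(x)+Bu,\qquad u=u^\star+k(x)-k(x^\star),\qquad x\in\mathbb R^N.$$
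The columns of $B$ are distinct coordinate vectors, and there may be none. Each $k_i$ reads only the states communicated to its node. Put $F=f+Bk$ and $J=\partial F/\partial x$.

The network is *monotone* if $J(x)$ is always Metzler. It *contracts at rate $\lambda>0$ in the constant metric $M$* if $\mu_M(J(x))\le-\lambda$ for all $x$. The feedback then tracks every forward-complete target trajectory $(x^\star,u^\star)$ exponentially.

With $A=\partial f/\partial x$, the synthesis condition of [1, Theorem 1] is
$$-\dot W+AW+WA^T+BY+Y^TB^T+2\lambda W\prec0\quad\text{for all }x,u.\tag{1}$$
A *separable CCM* is given by a solution with $\lambda>0$ and $W=\operatorname{diag}(W_1(x_1),\dots,W_N(x_N))\succ0$, where $W$ and $W^{-1}$ are bounded and $Y$ respects the communication graph.

Our positive results produce a constant diagonal $P$ with $\sup_x\mu_P(J(x))<0$. Then $W=P^{-1}$ and $Y=(\partial k/\partial x)W$ meet all these requirements. Our negative results exclude every continuously differentiable separable $W$, bounded or not, with any $Y$.

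**Lemma 1.** *Consider a network without inputs. Suppose that for each $i$ there is $j\ne i$ such that, on every line parallel to $e_j$, $F_i$ is unbounded above and below while $J_{ii}$ is bounded. Then every separable solution of (1) is constant.*

*Proof.* The $i$th diagonal entry of (1) gives $W_i'(x_i)F_i(x)>2(J_{ii}(x)+\lambda)W_i(x_i)$. As $x_j$ varies, the right side stays bounded. This forces $W_i'(x_i)=0$. ∎

### C. Problem Statement

**Definition 1.** A network has *slope ratio $\kappa\ge1$* if there is a constant matrix $C\ge0$, with zero diagonal, such that
$$c_{ij}\le J_{ij}(x)\le\kappa c_{ij}\quad\text{for all }x\text{ and }i\ne j.\tag{2}$$
It has *margin $\gamma\ge1$* if for every $t\in[1,\gamma]$ there is a constant $M\succ0$ with $\sup_x\mu_M(J(x)^{[t]})<0$.

We distinguish three nested classes:

- *additive* networks, with $F_i(x)=\sum_jg_{ij}(x_j)$;
- *split* networks, with $F_i(x)=h_i(x_i)+g_i(x)$ and $g_i$ independent of $x_i$;
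- *general* networks.

In the first two classes, $J^{[t]}$ is the Jacobian obtained by amplifying the coupling terms by $t$.

**Problem 1.** For each class, find the *price of separability* $\Gamma(\kappa)$. This is the infimum of those $\gamma$ for which every network in the class with slope ratio $\kappa$ and margin $\gamma$ has a separable CCM.

At $\kappa=1$ the classes coincide, and [1, Theorem 3] gives $\Gamma(1)=1$. We prove that for every $\kappa>1$,
$$\Gamma_{\rm add}(\kappa)=\frac{\kappa+1}{2\sqrt\kappa},\qquad\Gamma_{\rm split}(\kappa)=\kappa,\qquad\Gamma_{\rm gen}(\kappa)=\infty.$$

## III. Additive Networks

Replacing each coupling by its largest slope requires margin $\kappa$. The next theorem needs only $\chi(\kappa)=1+O((\kappa-1)^2)$. For example, slopes that vary by a factor of two cost about six percent. The proof combines a separation argument in the style of [10] with the independence of the columns of $J$, a property used for the joint spectral radius in [11].

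**Theorem 1.** *Let an additive network have slope ratio $\kappa$, and put $\chi=\chi(\kappa)$. Suppose $\mu_M(J(x)^{[\chi]})\le-\lambda<0$ for all $x$ and some constant $M\succ0$. Then for every $\lambda'\in(0,\lambda)$ the network contracts at rate $\lambda'$ in a constant diagonal metric.*

*Proof.* Add a small constant to every off-diagonal entry of $J$ and $C$. This preserves (2), and the hypothesis still holds with $\lambda'$ in place of $\lambda$. By (F1) it suffices to treat the modified $J$, whose off-diagonal entries are positive.

A random variable $Z\in[c,\kappa c]$, with $c>0$, satisfies the Kantorovich inequality
$$(\mathbb EZ^2)^{1/2}\le\chi\,\mathbb EZ.\tag{3}$$
Indeed, $(Z-c)(\kappa c-Z)\ge0$ gives $(1+\kappa)c\,\mathbb EZ\ge\mathbb EZ^2+\kappa c^2\ge2c(\kappa\,\mathbb EZ^2)^{1/2}$.

Let $\mathcal S$ be the convex cone of finite sums
$$s=\sum_\ell v^\ell\circ\big(J(x^\ell)+\lambda'I\big)v^\ell,\qquad x^\ell,v^\ell\in\mathbb R^N.$$
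Suppose some $s\in\mathcal S$ is strictly positive. Then $w_j=(\sum_\ell(v_j^\ell)^2)^{1/2}>0$ for every $j$. Let $X$ have independent coordinates, with $X_j=x_j^\ell$ for an index $\ell$ drawn with probability $(v_j^\ell/w_j)^2$. Put $\bar J=\mathbb EJ(X)$.

Column $j$ of $J$ depends only on $x_j$. Cauchy–Schwarz and (3) therefore give
$$
\begin{aligned}
0<s_i&\le(\bar J_{ii}+\lambda')w_i^2+\sum_{j\ne i}w_iw_j\big(\mathbb EJ_{ij}(X)^2\big)^{1/2}\\
&\le w_i\big((\bar J^{[\chi]}+\lambda'I)w\big)_i.
\end{aligned}
$$
By (F3), $\alpha(\bar J^{[\chi]})>-\lambda'$. Convexity gives $\mu_M(\bar J^{[\chi]})\le-\lambda'$, a contradiction.

Thus $\mathcal S$ misses the open positive orthant, and there is a nonzero $p\ge0$ with $p^Ts\le0$ on $\mathcal S$. With $P=\operatorname{diag}(p)$, this says
$$PJ(x)+J(x)^TP+2\lambda'P\preceq0\quad\text{for all }x.$$
If $p_i=0<p_j$, this matrix has a zero $(i,i)$ entry and a positive $(i,j)$ entry, which is impossible. Hence $P\succ0$. ∎

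Nonlinear diffusion attains this bound on every connected bipartite graph. Its non-separable metric is the discrete form of the classical $H^{-1}$ metric [12].

**Theorem 2.** *Let $H=H^T\ge0$ be the weighted adjacency matrix of a connected bipartite graph on $N\ge2$ nodes, with spectral radius $\rho<1$. Let $\phi:\mathbb R\to\mathbb R$ be smooth, with $\min\phi'=1$ and $\max\phi'=\kappa$. The additive network*
$$\dot x_i=-\phi(x_i)+\sum_jh_{ij}\phi(x_j)$$
*has slope ratio $\kappa$ and every margin $\gamma\in[1,1/\rho)$. It has a separable CCM if and only if $\rho\chi(\kappa)<1$. Consequently $\Gamma_{\rm add}(\kappa)=\chi(\kappa)$.*

*Proof.* Condition (2) holds with $C=H$. For $1\le t<1/\rho$, the matrix $M=(I-tH)^{-1}$ is positive definite and $MJ^{[t]}=-\operatorname{diag}(\phi'(x_i))\preceq-I$. This gives the margin, and Theorem 1 gives sufficiency.

Conversely, a separable solution of (1) is constant by Lemma 1. Put $s_i=\phi'(x_i)W_i$, and let $v>0$ be the unit Perron vector of $H$. Testing (1) on the vector with entries $v_i/\sqrt{s_i}$ gives
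$$\sum_{i,j}h_{ij}v_iv_j\,\chi(s_i/s_j)<1.$$
Choose $x$ so that $\phi'=\kappa$ on one side of the bipartition and $\phi'=1$ on the other. Then exchange the sides, and average the two inequalities. For $\theta=W_i/W_j$,
$$\tfrac12\big(\chi(\kappa\theta)+\chi(\theta/\kappa)\big)=\chi(\kappa)\chi(\theta)\ge\chi(\kappa).$$
Hence $\rho\chi(\kappa)<1$. For $\kappa>1$, taking $\rho=1/\chi(\kappa)$ proves the lower bound on the price. ∎

**Remark 1.** On a chain with weights $1/2$, we have $\rho=\cos\vartheta$ with $\vartheta=\pi/(N+1)$. A separable CCM exists exactly when $\kappa<(1+\sin\vartheta)/(1-\sin\vartheta)$. Any nonlinear $\phi$ as above therefore defeats separability on a sufficiently long chain.

## IV. Networks without Additive Structure

### A. Realizing a Family of Matrices

We first turn families of matrices into Jacobians. The device is slow variation on a logarithmic scale, as in John's spiral deformations [13].

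**Lemma 2.** *Let $\mathcal A$ be a finite set of $n\times n$ matrices, and let $\varepsilon>0$. There is a smooth $\Psi:\mathbb R^n\times\mathbb R\to\operatorname{conv}\mathcal A$ such that $\Phi(x,z)=\Psi(x,z)x$ satisfies*
$$\|\partial_x\Phi-\Psi\|\le\varepsilon,\qquad|\partial_z\Phi|\le\varepsilon.$$
*Moreover, $\Psi$ takes every value in $\mathcal A$ on each of the sets $\{x=0\}$ and $\{z=0\}$.*

*Proof.* Let $\psi$ be a smooth periodic curve in $\operatorname{conv}\mathcal A$ passing through all of $\mathcal A$. Put $\varrho=(1+|x|^2+z^2)^{1/2}$ and $\Psi=\psi(\tau\log\varrho)$. Then
$$\partial_x\Phi=\Psi+\tau\psi'xx^T/\varrho^2,\qquad\partial_z\Phi=\tau\psi'xz/\varrho^2.$$
Choose $\tau>0$ with $\tau\max\|\psi'\|\le\varepsilon$. On each of the two sets, $\log\varrho$ covers $[0,\infty)$. ∎

One can weaken separability by grouping the unactuated nodes into *clusters*. The matrix $W$ then has one block per cluster, depending on that cluster's states. The actuated nodes keep their own blocks.

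**Lemma 3.** *Let $\kappa>1$. Let $\mathcal A$ be a finite set of $n\times n$ matrices satisfying (2) with a common $C$. Suppose one $M\succ0$ gives $\mu_M(G^{[t]})<0$ for all $G\in\mathcal A$ and $t\in[1,\gamma]$.*

*Then there are $\eta>0$ and a network with $n$ unactuated nodes, two actuated nodes, decentralized feedback, slope ratio $\kappa$ and margin $\gamma$, with the following property. Any solution of (1) that is separable over given clusters yields a constant $P\succ0$, block diagonal over those clusters, with*
$$\mu_P(G+\eta\mathbf 1\mathbf 1^T)<0\quad\text{for all }G\in\mathcal A.\tag{4}$$
*The network can be taken split if, for some set $\mathcal H$,*
$$\mathcal A=\left\{\begin{bmatrix}-I&H\\H'&-I\end{bmatrix}:H,H'\in\mathcal H\right\}.\tag{5}$$

*Proof.* Take $\Phi$ from Lemma 2 with $\varepsilon=\eta(\kappa-1)/(\kappa+1)$. Consider
$$\dot x=\Phi(x,z_1)+\eta(\mathbf 1^Tx+z_1+z_2)\mathbf 1,\qquad\dot z=u,\qquad k(x,z)=-z.$$
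In the $x$-rows, each off-diagonal entry of $J$ lies in $[c+\eta-\varepsilon,\ \kappa c+\eta+\varepsilon]$, where $c$ is an entry of $C$ or zero. The off-diagonal entries of the $z$-rows vanish. Since $\eta+\varepsilon=\kappa(\eta-\varepsilon)$, the slope ratio is $\kappa$.

The Jacobian is uniformly within $O(\eta)$ of the convex hull of the matrices $\operatorname{diag}(G,-I_2)$. For small $\eta$, the metric $\operatorname{diag}(M,I_2)$ therefore gives margin $\gamma$.

Every point with $x=0$, $z_2=-z_1$ and $u=0$ is an equilibrium, so $\dot W=0$ there. The $x$-block of (1) does not involve $Y$, and the $x$-block of $W$ is the same at all these points. Call its inverse $P$. The $x$-block of $A$ is $\Psi(0,z_1)+\eta\mathbf 1\mathbf 1^T$, which gives (4).

For (5), apply Lemma 2 to $\mathcal H$ to obtain $\Phi_0$. Write $x=(x',x'')$ and use
$$\Phi(x,z)=\big(-x'+\Phi_0(x'',z),\ -x''+\Phi_0(x',z)\big).$$
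The preceding argument applies. The diagonal of $J$ is now constant, so the network is split. ∎

### B. Shift Networks

Both lower bounds use the de Bruijn graph. Index coordinates by words of length $m$ over $q$ letters, and define
$$(Sx)_{a_1\dots a_m}=\frac1q\sum_{a_0}x_{a_0a_1\dots a_{m-1}}.$$
This matrix is doubly stochastic, so $\|S\|=1$. Let $\Pi_0$ be the orthogonal projection of $\mathbb R^q$ onto constant vectors. For $0<\theta<1$, put
$$R(s)=\Pi_0+s(I-\Pi_0),\qquad\Theta=\bigotimes_{j=1}^mR(\theta^{2-j}),\qquad\Pi=\Pi_0^{\otimes m}.$$

If $\bar v_1$ denotes the mean of $v_1$, then
$$S(v_1\otimes\dots\otimes v_m)=\bar v_1\,v_2\otimes\dots\otimes v_m\otimes\mathbf 1.$$
Each $R(s)$ preserves means and fixes $\mathbf 1$, and $R(s)R(s')=R(ss')$. Hence $\Theta S\Theta^{-1}=R(\theta)^{\otimes m}S$. Since $\Pi S=\Pi$ and $\|R(\theta)^{\otimes m}-\Pi\|\le\theta$,
$$\Theta S\Theta^{-1}=\Pi+E,\qquad\|E\|\le\theta.\tag{6}$$
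In this non-separable metric, the coupling is close to global averaging, so changes on a small fraction of the nodes have little effect. We show that no diagonal metric can tolerate these changes.

**Theorem 3.** *For every $\kappa>1$, $\Gamma_{\rm split}(\kappa)=\kappa$.*

*Proof.* The upper bound is the comparison argument of [4]. Suppose a split network has margin $\kappa$. By (F1), there is $\lambda>0$ with
$$\alpha\big(\operatorname{diag}(h_i'(x_i))+\kappa C\big)\le\alpha(J(x)^{[\kappa]})\le-\lambda.$$
In particular, each $h_i'$ is bounded above. The coordinates vary independently, so $\bar J=\operatorname{diag}(\sup h_i')+\kappa C$ has $\alpha(\bar J)\le-\lambda$. Since $J(x)\le\bar J$, facts (F1) and (F2) give a diagonal metric.

For the lower bound, fix $1\le\gamma<\kappa$. Choose $g\in(1/\kappa,1/\gamma)$, and then $\theta$ and $m$ such that
$$\gamma g(1+\kappa\theta)<1<g\kappa(1-1/m).$$
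Let $Q_a=I-(I-e_ae_a^T)^{\otimes m}$ be the coordinate projection onto words containing the letter $a$. Use the family (5), with $\mathcal H$ consisting of
$$H_a=g\big(I+(\kappa-1)Q_a\big)S.$$
These matrices lie between $gS$ and $\kappa gS$.

Let $q\to\infty$ with $m$ and $\theta$ fixed. Since $|\Pi_0e_a|=q^{-1/2}$, for fixed $s>0$ we have
$$\|R(s)e_ae_a^TR(1/s)-e_ae_a^T\|\to0.$$
Thus $\|\Theta Q_a\Theta^{-1}-Q_a\|\to0$, uniformly in $a$. Also $\|Q_a\Pi\|\le\sqrt{m/q}$. By (6),
$$\|\Theta H_a\Theta^{-1}\|\le g(1+\kappa\theta)+o(1).$$
For large $q$, Lemma 3 applies with $M=\operatorname{diag}(\Theta^2,\Theta^2)$.

Suppose the resulting split network has a separable CCM. By (4) and (F1), some $P=\operatorname{diag}(p)\succ0$ has $\mu_P(G)<0$ on $\mathcal A$.

The unactuated nodes form two layers of words. Let $V$ be the set of those whose words have no repeated letter. Draw an arc from $a_0\dots a_{m-1}$ in either layer to $a_1\dots a_m$ in the other whenever all $m+1$ letters are distinct. Each node of $V$ has $q-m$ incoming and $q-m$ outgoing arcs. The product of $p_i/p_j$ over all arcs $j\to i$ is therefore one, and the arithmetic–geometric mean inequality gives
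$$\sum_{j\to i}\sqrt{p_i/p_j}\ge(q-m)|V|.$$

Let $V_a\subset V$ consist of the nodes whose words contain $a$. Test the matrix with $H=H'=H_a$ on $P^{-1/2}\mathbf 1_{V_a}$, and sum over $a$. Each node of $V$ belongs to $m$ of the sets $V_a$. Each arc has both ends in $m-1$ of them, and in these cases its weight is $g\kappa/q$. Dropping the other, nonnegative, terms gives
$$0>|V|\left(-m+(m-1)g\kappa\frac{q-m}{q}\right).$$
This is false for large $q$. ∎

### C. An Unbounded Price

In a general network, the damping $J_{ii}$ may depend on other nodes. By Lemma 2, an arbitrarily small variation in coupling slopes permits large, coordinated variations in damping.

**Theorem 4.** *Let $\kappa>1$ and $\gamma\ge1$, let $d\ge1$ be an integer, and put $q=\lceil12\gamma\sqrt d\,\rceil$. There is a network with $N=2q^3+2$ nodes, decentralized feedback, slope ratio $\kappa$ and margin $\gamma$ that has no separable CCM. This remains true for every grouping of its unactuated nodes into clusters of size at most $d$. In particular, $\Gamma_{\rm gen}(\kappa)=\infty$.*

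*Proof.* Take $m=3$, $g=3\sqrt d$ and $\theta=1/(2q)$. For letters $a,b$, let $D_{ab}$ be diagonal, with entry $1$ at words whose middle letter is $a$ or $b$, and entry $q$ elsewhere. Let $\mathcal A$ consist of the matrices
$$G_{ab}=\begin{bmatrix}-D_{ab}&gS\\gS&-D_{ab}\end{bmatrix}.$$
They all have the same off-diagonal part.

*A common metric.* The middle factor of $\Theta$ is the identity, so $\Theta$ commutes with $D_{ab}$. The mean diagonal entry of $D_{ab}^{-1}$ is at most $3/q$. Cauchy–Schwarz therefore gives $\Pi\preceq(3/q)D_{ab}$. For $1\le t\le\gamma$ we have $tg\le q/4$. With $M=\operatorname{diag}(\Theta^2,\Theta^2)$, equation (6) and $D_{ab}\succeq I$ yield
$$\mu_M(G_{ab}^{[t]})\le-\left(1-\frac{3tg}q\right)+tg\theta\le-\frac18.$$
Apply Lemma 3. It remains to exclude (4) for $P$ with blocks of size at most $d$.

*Amplification.* Let $T_{ab}$ be the set of nodes, in both layers, whose words end in $ab$. Let $U_{ab}$ be the set whose words begin with $ab$. Each of these two families partitions the unactuated nodes. For Metzler $G$ and $i\ne j$, variation of constants gives
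$$(e^G)_{ij}\ge G_{ij}\int_0^1e^{(1-s)G_{ii}+sG_{jj}}\,ds.$$
The diagonal of $G_{ab}$ equals $-1$ on $T_{ab}\cup U_{ab}$. Each node of $U_{ab}$ receives $q$ arcs of weight $g/q$ from $T_{ab}$. By (F1), the matrix $L_{ab}=\exp(G_{ab}+\eta\mathbf 1\mathbf 1^T)\ge0$ therefore satisfies
$$L_{ab}\mathbf 1_{T_{ab}}\ge\frac ge\,\mathbf 1_{U_{ab}}.\tag{7}$$

*Reduction to a diagonal norm.* Define the norm
$$\nu(\xi)=\min\{|v|_P:v_i\ge|\xi_i|\text{ for all }i\}.$$
It is invariant under sign changes and monotone on the positive orthant. By (4), the nonnegative matrix $L_{ab}$ does not increase $|\cdot|_P$, so it does not increase $\nu$.

The function $\nu^2$ is a sum of squared norms, one for each cluster. By John's theorem [14], a symmetric convex body in dimension at most $d$ has a unique enclosing ellipsoid $\mathcal E$ of least volume, and contains $\mathcal E/\sqrt d$. Apply this to the unit ball in each cluster. Uniqueness makes $\mathcal E$ invariant under sign changes, so it is aligned with the axes. Hence some diagonal $\Delta\succ0$ satisfies
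$$|\xi|_\Delta\le\nu(\xi)\le\sqrt d\,|\xi|_\Delta.$$

Now (7) gives $(g/e)^2|\mathbf 1_{U_{ab}}|_\Delta^2\le d\,|\mathbf 1_{T_{ab}}|_\Delta^2$. Sum over $a,b$ and cancel $\operatorname{tr}\Delta$. The result is $g\le e\sqrt d$, contradicting $g=3\sqrt d$. ∎

Taking $d=1$ shows that a margin of order $N^{1/3}$ can be insufficient. Taking $\gamma=1$ shows that clusters of size of order $N^{2/3}$ can be insufficient.

**Remark 2.** Non-quadratic separable functions do not certify these closed loops either. Let each $V_i(x_i,\cdot)$ vanish at zero and be strictly increasing on $[0,\infty)$. Suppose $\sum_iV_i(x_i,\delta_i)$ is nonincreasing along the closed-loop differential dynamics. At the equilibria in Lemma 3, (7) gives
$$\sum_{i\in U_{ab}}V_i(0,g/e)\le\sum_{i\in T_{ab}}V_i(0,1).$$
Summing over $a,b$ contradicts $g>e$. The same argument works with maxima in place of sums. In particular, weighted $\ell_1$ and $\ell_\infty$ metrics with local weights fail.

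## V. Robustness at a Given Linear Coupling

A coupling matrix $C$ satisfies *detailed balance* if $\pi_ic_{ij}=\pi_jc_{ji}$ for some $\pi>0$. Equivalently, a positive diagonal similarity makes $C$ symmetric. This holds on every bidirectional tree and fails on a one-way ring of three nodes.

**Lemma 4.** *Let $C\ge0$ be irreducible, with zero diagonal, and violate detailed balance. There are matrices $G,G'$ with off-diagonal part $C$, a matrix $M\succ0$, and $\lambda>0$ such that $\mu_M(G)\le0$ and $\mu_M(G')\le0$, while*
$$\max\{\mu_P(G),\mu_P(G')\}>2\lambda\quad\text{for every diagonal }P\succ0.$$

*Proof.* Choose the diagonal of $G$ so that its Gershgorin discs are disjoint. Its eigenvalues are then real and simple. Shift the diagonal so that $\alpha(G)=0$.

The statement is invariant under positive diagonal similarity. We may thus assume that the left and right Perron vectors of $G$ are the same unit vector $r>0$. Then $G=0\oplus Q$ on $\mathbb Rr\oplus r^\perp$. The operator $Q$ has real negative eigenvalues, and $Q\ne Q^T$.

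*Choice of a perturbation.* For nonzero $v\in r^\perp$, put $a=Q^{-1}v$ and $b=Q^{-T}v$. Call $v$ *good* if some symmetric $Z$ on $r^\perp$ satisfies
$$Za=b,\qquad ZQ+Q^TZ\prec0.\tag{8}$$
Such a $Z$ is positive definite, since $Q$ is Hurwitz.

Condition (8) persists when $(a,b)$ is replaced by a nearby pair $(a',b')$. Indeed, with $h=b'-Za'$, add to $Z$ the small symmetric matrix
$$\frac{ha'^T+a'h^T}{|a'|^2}-\frac{(h^Ta')\,a'a'^T}{|a'|^4}.\tag{9}$$
Thus the good vectors form an open set.

This set is nonempty. Take a nonzero $v$ with $Qv=-\beta v$ and $\beta>0$. Then $a^Tb=|v|^2/\beta^2>0$. The map induced by $Q$ on $r^\perp/\mathbb Ra$ is Hurwitz. Pulling back a strict Lyapunov form for it gives $Z_0$ with $Z_0a=0$, such that $Z_0Q+Q^TZ_0$ is negative semidefinite with kernel $\mathbb Ra$. Put
$$Z=\frac{bb^T}{a^Tb}+\sigma Z_0.$$
Then $Za=b$ and $a^TZQa=-\beta a^Tb<0$. By compactness of the unit sphere, (8) holds for large $\sigma$.

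The vectors $v$ with $a=b$ lie in a proper subspace. We can therefore fix a good $v$ with $a\ne b$.

*A common metric.* Let $V=\operatorname{diag}(v_i/r_i)$ and
$$G_s=G-sV-\alpha(G-sV)I.$$
Normalize its right and left Perron vectors by $r^Tr_s=r^Tl_s=1$. They are smooth in $s$, because the Perron eigenvalue is simple. Write $r_s=r+sa_s$ and $l_s=r+sb_s$, with $a_s,b_s\in r^\perp$.

The derivative of $\alpha(G-sV)$ at zero is $-r^TVr=0$. Differentiating the eigenvector equations gives $a_s\to a$ and $b_s\to b$. By (9), there are symmetric $Z_s\to Z$ with $Z_sa_s=b_s$.

Put $M_s=1\oplus Z_s$, so that $M_sr_s=l_s$. For small $s$, we have $M_s\succ0$ and $\mu_{M_s}(G)\le0$. The symmetric matrix $M_sG_s+G_s^TM_s$ annihilates $r_s$. By continuity, it is negative definite on the complementary subspace $r^\perp$. Hence $\mu_{M_s}(G_s)\le0$. Fix a small $s\ne0$ with $a_s\ne b_s$, and take $G'=G_s$ and $M=M_s$.

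*No diagonal metric.* Suppose no $\lambda>0$ works. Normalizing the trace and passing to a limit gives a nonzero diagonal $P\succeq0$ with $PG+G^TP\preceq0$ and $PG'+G'^TP\preceq0$.

The first quadratic form vanishes at $r$, so its matrix annihilates $r$. Thus $G^TPr=0$, so $Pr$ is a multiple of $r$ and $P$ is a positive multiple of $I$. The same argument for $G'$ shows that $r_s$ is a multiple of $l_s$. The normalization gives $a_s=b_s$, a contradiction. ∎

**Theorem 5.** *Let $C\ge0$ be an irreducible $N\times N$ matrix with zero diagonal, where $N\ge2$. The following are equivalent.*

1. *$C$ satisfies detailed balance.*
2. *For every $\lambda>0$ there is $\varepsilon>0$ with the following property. Every monotone network on $N$ nodes that contracts at rate $\lambda$ in a constant metric, and has $|J_{ij}(x)-c_{ij}|\le\varepsilon$ for all $x$ and $i\ne j$, has a separable CCM.*

*Proof.* Under statement 1, rescale the states so that $C$ is symmetric. This changes $\varepsilon$ by a factor depending only on $C$. Let $c_0$ be the least positive entry of $C$, and take $\varepsilon<c_0$. The matrix
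$$J_-=\operatorname{diag}(J_{ii})+(1-\varepsilon/c_0)C$$
is symmetric and Metzler, and $J_-\le J$. Hence $\mu_I(J_-)=\alpha(J_-)\le\alpha(J)\le-\lambda$. Also $\|J-J_-\|=O(\varepsilon)$, with a constant depending only on $C$. For small $\varepsilon$, we obtain $\mu_I(J)\le-\lambda/2$.

If statement 1 fails, take $G,G',M,\lambda$ from Lemma 4. Apply Lemma 2 to $\{G-2\lambda I,\ G'-2\lambda I\}$ with accuracy $\eta$. Consider the network without inputs
$$\dot x=\Phi(x,0)+2\eta\mathbf 1\mathbf 1^Tx.$$
Its Jacobian satisfies
$$\Psi(x,0)+\eta\mathbf 1\mathbf 1^T\le J(x)\le\Psi(x,0)+3\eta\mathbf 1\mathbf 1^T.$$
For every sufficiently small $\eta$, it is monotone, contracts at rate $\lambda$ in $M$, and has coupling slopes within $3\eta$ of $C$.

By Lemma 1, a separable CCM would be constant. Since $\Psi(x,0)$ takes both prescribed values, (F1) would give a diagonal $P$ with $\mu_P(G)<2\lambda$ and $\mu_P(G')<2\lambda$. This contradicts Lemma 4. ∎

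## VI. Illustrative Example

The benchmark in [1, Section V-B] has two-dimensional nodes $(x_i,y_i)$ with dynamics
$$\dot x_i=-x_i-x_i^3+y_i^2+0.01(x_{i-1}^3-2x_i^3+x_{i+1}^3),\qquad\dot y_i=u_i,\tag{10}$$
where $x_0=x_1$ and $x_{N+1}=x_N$. Constant separable solutions of (1) are reported there, numerically, for up to $512$ nodes. The $x$-subsystem is a nonlinear diffusion with unbounded slope ratio, so Theorem 2 suggests that these solutions cannot be global.

**Theorem 6.** *For every $N\ge2$, system (10) has no separable solution of (1) on $\mathbb R^{2N}$, even with state-dependent $W$ and unrestricted $Y$. However, the decentralized feedback*
$$u_i=u_i^\star-(y_i+y_i^3)+\big(y_i^\star+(y_i^\star)^3\big)\tag{11}$$
*tracks every forward-complete target from every initial state, with rate $2/3$ and Euclidean overshoot at most $1.02$.*

*Proof.* Write the $x$-dynamics as $\dot x=-x-Lx^3+y^2$, with entrywise powers. Here $L$ is $I$ plus $0.01$ times the path Laplacian, so $I\preceq L\preceq1.04I$. Put $J_x=-I-3L\operatorname{diag}(x_i^2)$.

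Suppose (1) has a separable solution, and let $w_i(x_i)$ be the upper-left entry of $W_i(x_i,0)$. At $y=u=0$, the $x$-block of (1) is the same inequality for $\dot x=-x-Lx^3$, with $W=\operatorname{diag}(w_i)$. Lemma 1 shows that the $w_i$ are constant.

At $x=\sigma e_2$, the leading $2\times2$ block of $J_xW+WJ_x^T$ is
$$\begin{bmatrix}-2w_1&0.03\sigma^2w_2\\0.03\sigma^2w_2&-2(1+3L_{22}\sigma^2)w_2\end{bmatrix}.$$
Its determinant is negative for large $\sigma$, contradicting (1).

Under (11), let $(\xi,\zeta)$ be a tangent vector and put $V=\xi^TL^{-1}\xi+|\zeta|^2$. Then
$$\tfrac12\dot V=-\xi^TL^{-1}\xi-3|x\circ\xi|^2+2\xi^TL^{-1}(y\circ\zeta)-|\zeta|^2-3|y\circ\zeta|^2.$$
Since $L\succeq I$, the cross term is at most $\frac13\xi^TL^{-1}\xi+3|y\circ\zeta|^2$. Hence $\dot V\le-\frac43V$. The metric is constant, so the Euclidean tracking error is at most $\sqrt{1.04}\,e^{-2t/3}$ times its initial value. This bound also excludes finite escape. ∎

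**Remark 3.** The obstruction appears only at large amplitude, which may explain the numerical results in [1]. Put $s_j=3x_j^2$. The inequality $0.02\,\xi_i\xi_j\le\xi_j^2+10^{-4}\xi_i^2$ gives
$$\xi^TJ_x\xi\le-\big(1-10^{-4}\max_js_j\big)|\xi|^2.$$
With the same treatment of the cross term, $W=I$ and the gain in (11) satisfy (1) with $\lambda=0.1$ on the region $\max_i|x_i|\le40$.

## VII. Conclusions

For monotone networks of scalar nodes that contract in a constant metric, we have determined how far the linear-coupling hypothesis in [1, Theorem 3] can be relaxed in terms of the slope ratio. Additive networks need the Kantorovich margin, split networks need the full slope ratio, and no finite margin works for general networks. At a fixed irreducible coupling, robustness is equivalent to detailed balance.

Two questions remain open. We have no upper bound matching the growth $N^{1/3}$ in Theorem 4. Our counterexamples without additive structure also use dense weak couplings, so the price on graphs of bounded degree may be smaller.
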